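# Learning Opponent Models from the Agent's Own Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based agent in a repeated game looks for the smallest automaton that explains its opponent's past replies. This task is NP-hard, but the known proofs design the inputs of the automaton, whereas in a game those inputs are the agent's own moves. We ask whether the task stays hard on the two kinds of moves such an agent makes: repeating a best-response cycle, and exploring at random. First, we show that with two moves per player and $t$ stages, a prescribed cycle of length $O(\log t)$ already makes every constant-factor approximation NP-hard. Second, we give an approximation scheme for cycles of bounded length, and show that for unrestricted cycles the trivial model is essentially the best one can find efficiently. This answers a recent question about learning from a single run. We then show that almost every sequence of moves admits replies that are hard to fit within a constant factor. Approximation within some fixed factor is hard even for random play against a stationary opponent whose automaton is disclosed. All the lower bounds rest on P $\ne$ NP or NP $\ne$ RP.

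## 1 Introduction

An agent that meets the same rival many times can profit from a model of the rival's strategy. In the architecture of Carmel and Markovitch [1998] the model is a finite automaton. The agent fits it to the history, plays a best response to it, and mixes in random moves in order to explore. Occam's razor recommends the smallest consistent automaton. Since finding one is NP-hard [Gold, 1978, Angluin, 1978], their agent relies on a heuristic.

There are two reasons why this hardness theorem need not apply to the agent. The first is that a history is a very special sample: it consists of all the prefixes of one word. Dumitru, Yoshinaka and Shinohara [2026] recently proved that exact minimization is NP-hard for such samples. Their reduction does not exclude approximation within a factor of two, and they leave approximability as their main open question.

The second reason is that the agent chooses the word. In that reduction, as in the earlier ones, the input word is written to suit the hard instance. An opponent can write only the replies. A best response to an automaton soon repeats a cycle of moves, and pure exploration tosses a coin. For an agent that always makes the same move, the smallest model is easy to find. Is it also easy for an agent that follows a cycle, or one that plays at random?

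We answer this question as follows. Here $t$ is the number of stages and $p$ is the length of the cycle.

| The agent's moves | Approximating the smallest model in polynomial time | Assumption |
|---|---|---|
| Cycle, $p$ bounded | Possible within $1+\varepsilon$, for every $\varepsilon>0$ | None |
| Prescribed cycle, $p=O(\log t)$ | Impossible within any constant | P $\ne$ NP |
| Unrestricted | Impossible within $t^{1-\varepsilon}$ | NP $\ne$ RP |
| Almost any sequence, worst-case replies | Impossible within any constant | NP $\ne$ RP |
| Random, against a fixed and known automaton | Impossible within some $1+\varepsilon$ | NP $\ne$ RP |

Section 2 sets up the framework. Section 3 encodes a hard problem entirely in the replies to a fixed word. Section 4 treats an agent that exploits, and Section 5 an agent that explores. Section 6 discusses related work and the limits of the results.

## 2 A framework for learning from the agent's own moves

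The agent's moves are $c$ and $d$, as in the Prisoner's Dilemma. We write the opponent's two moves as $0$ and $1$ and call them *replies*. Words over $\{c,d\}$ also serve as binary codes. Logarithms are to base 2.

A *machine* is a Moore machine $M=(Q,q_0,\delta,F)$, with $|M|=|Q|$ states. We write $q\cdot v$ for the state reached from $q$ on the word $v$.

**Definition 1** *A* history *is a pair $h=(w,y)$ of a move word and a reply word of the same length $t$. A machine* produces *$h$ from $q$ if $F(q\cdot w_0\cdots w_{i-1})=y_i$ for $0\le i<t$. It is* consistent *with $h$ if it produces $h$ from $q_0$. The least size of a consistent machine is $\mathrm{opt}(h)$.*

**Definition 2** *A learner is* $\rho$-compact *on $h$ if it returns a consistent machine with at most $\rho\cdot\mathrm{opt}(h)$ states.*

**Definition 3** *A history* follows the cycle *$z$ if its move word is a prefix of $zzz\cdots$.*

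Every cycle arises as a best response. Take the model with $|z|+1$ states that cooperates while the agent follows $z$ and defects forever after a deviation. With the usual payoffs $5,3,1,0$, following earns at least 3 per stage. Deviating earns at most 5 once and at most 1 thereafter, which is worse at discount factor $0.9$.

Our lower bounds count states along long runs of one move, a device also used by Dumitru *et al.* [2026]. We let each run announce a name. Fix an integer $H$ and a set of names with distinct $b$-bit codes, and put $L=H+b+1$.

**Definition 4** *The* signal *of a name $\ell$ is the history with moves $d^L$ and replies $0^H\,1\,\mathrm{code}(\ell)$. A* chain *for $\ell$ is a path of $L$ states that produces this signal.*

**Lemma 1** *Consider any collection of signals produced by a machine $M$. For $0\le j<H$, let $Q_j(\ell)$ be the set of states that $M$ occupies $j$ stages after the start of one of these signals of $\ell$. The sets $Q_j(\ell)$ are pairwise disjoint. Hence $\sum_\ell |Q_j(\ell)|\le |M|/H$ for some $j$.*

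**Proof.** Under repeated $d$, a state in $Q_j(\ell)$ gives replies beginning with $0^{H-j}\,1\,\mathrm{code}(\ell)$. These determine $j$ and $\ell$. □

We also use the fact that a bounded-error polynomial algorithm for an NP-hard problem implies NP = RP [Ko, 1982].

## 3 Constructing hard replies to fixed moves

In the next theorem the moves depend on the size of the instance and not on its content.

**Theorem 2** *For every integer $\rho\ge1$ there are an integer $C$ and efficiently computable move words $z_n$, with $|z_n|\le C\log n$, for which the following problem is NP-hard. Given reply words $y^1,\dots,y^n$ of length $|z_n|$ and an integer $s\ge n\log n$, distinguish between two cases.*

- ***Yes:*** *A machine with at most $s$ states produces each $(z_n,y^i)$ from some state. The last transition of each of these $n$ runs is used nowhere else in the runs.*
- ***No:*** *Every machine that produces each $(z_n,y^i)$ from some state has more than $\rho s$ states.*

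### 3.1 Background

An instance of *label cover* is a bipartite graph $(U,V,E)$ with a map $\pi_{uv}:[R]\to[R]$ on each edge, where $R\ge 2$. A labeling assigns a number in $[R]$ to every vertex. It satisfies the edge $uv$ if $\pi_{uv}(i_u)=i_v$.

For every $\eta>0$ it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can. This holds with $R$ constant and with each side regular of constant degree [Arora *et al.*, 1998, Raz, 1998, Feige, 1998].

We normalize the graph as follows. Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph between the copies. The best satisfiable fraction is unchanged, as one sees by choosing a random copy of each vertex. We may therefore assume that $|U|=|V|=n$ and that all degrees equal a constant $D$. Split the edges into $D$ perfect matchings, and call the index of an edge's matching its *port*. By taking disjoint copies we may assume that $n$ is large.

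Three ingredients below are familiar. Letters that test a conflicting pair appear in the reduction of Zhang [2020]. Representing a label by a coordinate of a vector is the idea of the long code [Bellare *et al.*, 1998]. The decoding is an elementary argument about intersecting families, in the manner of Erdős, Ko and Rado [1961].

### 3.2 The construction over large alphabets

Put $K=18\rho$, take label cover with $\eta=1/(5K)$, and set $m=2^RKR^3$.

A *token* is a pair $(e,x)$ of a port $e\in[D]$ and a vector $x\in[m]^R$. Let $v\in V$ have neighbors $u$ and $u'$ on ports $e$ and $e'$. The tokens $(e,x)$ and $(e',x')$ *clash at $v$* in either of two cases:

- $e=e'$, and $x_i\ne x'_i$ for all $i$;
- $e\ne e'$, and $x_i\ne x'_{i'}$ whenever $\pi_{uv}(i)=\pi_{u'v}(i')$.

The input alphabet $\Sigma$ consists of the vectors, the ports, the ordered pairs of distinct tokens, and a letter $\mathit{end}$. The outputs are the $5n$ names $\mathit{hub}_u$, $u$, $v$, $\mathit{yes}_v$, $\mathit{no}_v$, for $u\in U$ and $v\in V$.

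A *probe* is a four-letter word
$$x,\quad e,\quad(\theta,\theta'),\quad e\qquad\text{with }(e,x)\in\{\theta,\theta'\}.$$
Let $v$ be the neighbor of $u\in U$ on port $e$. The replies of $u$ to this probe are
$$\mathit{hub}_u,\quad u,\quad v,\quad \mathit{yes}_v\text{ or }\mathit{no}_v .$$
The last reply is $\mathit{yes}_v$ exactly when $\theta=(e,x)$ and $\theta,\theta'$ clash at $v$.

Let $W$ be the concatenation of all sequences of $Km$ probes, followed by $\mathit{end}$. Let $Y^u$ consist of the replies of $u$ to these probes, followed by $\mathit{hub}_u$. Both $\Sigma$ and $W$ depend only on $\rho$.

The theorem rests on two lemmas, one for each case.

**Lemma 3** *If a labeling satisfies all edges, then a machine with at most $3mn$ states produces every $(W,Y^u)$ from some state.*

**Proof.** Define the color at $v$ of a token $(e,x)$ to be $x_{i_u}$, where $u$ is the neighbor of $v$ on port $e$. Tokens that clash at $v$ have different colors there.

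The machine has one state for each of $\mathit{hub}_u$, $\mathit{yes}_v$ and $\mathit{no}_v$. For $a\in[m]$ it also has states $(u,a)$ and $(v,a)$, with outputs $u$ and $v$. This makes $(2m+3)n\le 3mn$ states. The transitions are:

- From $\mathit{hub}_u$, the vector $x$ leads to $(u,x_{i_u})$.
- From $(u,a)$, the port $e$ leads to $(v,a)$, where $v$ is the neighbor on that port.
- From $(v,a)$, the letter $(\theta,\theta')$ leads to $\mathit{yes}_v$ if the tokens clash at $v$ and $\theta$ has color $a$. Otherwise it leads to $\mathit{no}_v$.
- From $\mathit{yes}_v$ and $\mathit{no}_v$, the port $e$ leads to the hub of the neighbor on that port.

During a probe, $a$ is the color of $(e,x)$. So for clashing tokens, $\theta$ has color $a$ exactly when $\theta=(e,x)$, and all the replies are correct. □

**Lemma 4** *If a machine with at most $9\rho mn$ states produces every $(W,Y^u)$ from some state, then some labeling satisfies at least a fraction $1/(4K)$ of the edges.*

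**Proof.** Call $u\in U$ *light* if at most $Km$ states have output $\mathit{hub}_u$ or $u$. Call $v\in V$ light if at most $Km$ states have output $v$. At most $n/2$ vertices are not light, so at least half of the edges have two light ends.

*Step 1: one state answers all probes.* Fix a light $u$, and call the states with output $\mathit{hub}_u$ its hubs. A hub *passes* a probe if it gives the replies of $u$ and then arrives at a hub.

Suppose that every hub fails some probe. We build a sequence of probes that eliminates the possible starting hubs one at a time. Choose a starting hub that has passed everything so far, and append a probe failed by the hub it has now reached. After at most $Km$ probes no starting hub survives. But this sequence occurs in $W$, where the machine passes it from some hub. Hence some hub $r_u$ passes every probe.

Now let $u,u'$ be light neighbors of $v$ on ports $e,e'$, possibly equal. Then
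$$(e,x)\text{ and }(e',x')\text{ clash at }v\quad\Longrightarrow\quad r_u\cdot xe\ne r_{u'}\cdot x'e'. \tag{1}$$
Indeed, the letter $((e,x),(e',x'))$ draws $\mathit{yes}_v$ from the first state and $\mathit{no}_v$ from the second.

*Step 2: labeling $U$.* For a light $u$, partition $[m]^R$ into classes according to the state $r_u\cdot x$. There are at most $Km$ classes. By (1), any two members of a class agree in some coordinate.

Call a class *big* if it has more than $R^3m^{R-2}$ members. Every member agrees somewhere with one fixed member. So a big class has a *center* $(i,a)$ such that more than $R^2m^{R-2}$ of its members have $x_i=a$. For a set $Z$ of at most $R$ values, at most $(R-1)Rm^{R-2}$ vectors have $x_i=a$ and another coordinate in $Z$. Therefore:

> (2) For every set $Z$ of at most $R$ values, the class has a member with $x_i=a$ whose other coordinates all avoid $Z$.

Every member $x'$ of the class has $x'_i=a$. Otherwise (2), applied to the values of $x'$, gives a member that differs from $x'$ everywhere.

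Let $A_i$ be the set of values $a$ for which $(i,a)$ is the center of a big class. Suppose that $|A_i|<m/2$ for all $i$. Then more than $(m/2)^R=KR^3m^{R-1}$ vectors have $x_i\notin A_i$ for all $i$, and none of them lies in a big class. But the other classes hold at most $Km\cdot R^3m^{R-2}$ vectors, a contradiction.

We label $u$ by a coordinate $i_u$ with $|A_{i_u}|\ge m/2$. For each $a\in A_{i_u}$ we select one big class with center $(i_u,a)$.

*Step 3: labeling $V$.* Let $v$ be light, with $D_v$ light neighbors. A selected class of such a neighbor $u$ determines a state $r_u\cdot xe$ with output $v$, where $e$ is the port of $uv$. There are at least $D_vm/2$ such classes and at most $Km$ such states. So at least $D_v/(2K)$ of the classes determine the same state.

Take two of these classes, belonging to $u$ and $u'$, with centers $(i_u,a)$ and $(i_{u'},a')$. By (2), choose $x$ in the first class with its other coordinates different from $a'$. Then choose $x'$ in the second class with its other coordinates avoiding all the values of $x$. An equality $x_i=x'_{i'}$ is now possible only if $i=i_u$, $i'=i_{u'}$ and $a=a'$.

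By (1) the two tokens do not clash, so this equality holds. The selected classes of one vertex have different values $a$, so $u\ne u'$. The absence of a clash then gives $\pi_{uv}(i_u)=\pi_{u'v}(i_{u'})$.

Thus one label for $v$ satisfies at least $D_v/(2K)$ edges. Summing over the light $v$ proves the lemma. □

### 3.3 Returning to two moves and two replies

**Proof of Theorem 2.** Give the letters of $\Sigma$ codes in $\{c,d\}^g$, where $g$ is a constant. Use signals with $H=b=\lceil\log 5n\rceil$. Replace a stage with input $\sigma$ and output $\ell$ by the signal of $\ell$, followed by the moves $\mathrm{code}(\sigma)$ with replies $0^g$.

This turns $W$ into a word $z_n$ of length $O(\log n)$, and each $Y^u$ into a reply word $y^u$. Put $s=9bmn$.

Suppose that all edges can be satisfied. Replace each state in Lemma 3 by a chain, followed by a binary tree that reads one letter. This takes $2b+2^g\le3b$ states per original state, and so at most $s$ in all. The last transition of the run of $u$ completes the letter $\mathit{end}$ at $\mathit{hub}_u$, and it is used only there.

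Conversely, let $M$ produce every $(z_n,y^u)$ with at most $\rho s$ states, and choose $j$ by Lemma 1. Define a machine over $\Sigma$ on $\bigcup_\ell Q_j(\ell)$, giving output $\ell$ to the states in $Q_j(\ell)$. The letter $\sigma$ leads from $q$ to
$$q\cdot d^{L-j}\,\mathrm{code}(\sigma)\,d^{j}$$
if this state is in the union, and to an arbitrary state otherwise. The new machine produces every $(W,Y^u)$ and has at most $\rho s/b=9\rho mn$ states. By Lemma 4, more than a fraction $\eta$ of the edges can be satisfied. □

## 4 Learning while exploiting

We now consider an agent that commits to a cycle $z$ of length $p$ and then fits a model to the replies. The *phase* of stage $i$ is $i\bmod p$.

There is an obvious model. Let $t_0$ be the least $j$ such that either $j=t$, or some earlier stage $i_0$ of the same phase has $y_{i_0+r}=y_{j+r}$ for all $0\le r<t-j$. Take a path of $t_0$ states, and if $t_0<t$ close it by a transition back to state $i_0$. This machine is consistent.

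In any consistent machine, two stages before $t_0$ with the same phase occupy different states. Otherwise the same moves would draw the same replies from both, contrary to the choice of $t_0$. Hence
$$t_0\le p\cdot\mathrm{opt}(h), \tag{3}$$
and the obvious learner is $p$-compact. We ask how much better an efficient learner can do.

### 4.1 Cycles that grow with the history

**Theorem 5** *For every $\rho$ there is a $C$ such that, unless P = NP, no polynomial-time learner is $\rho$-compact on all histories that follow a cycle of length at most $C\log t$. This holds even with at most one prescribed move word for each length $t$.*

**Proof.** Take $\rho$ to be an integer. From an instance of Theorem 2, form the history with moves $(z_n)^n$ and replies $y^1\cdots y^n$. In the Yes case, redirect the last transition of each run to the first state of the next. This gives $\mathrm{opt}\le s$. In the No case $\mathrm{opt}>\rho s$, since a consistent machine produces each $(z_n,y^i)$ from some state. □

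Every history follows a cycle with $p=t$. The next theorem therefore shows that the factor $p$ in (3) cannot in general be improved to $p^{1-\varepsilon}$. Its proof combines the counting argument of Blumer *et al.* [1987] with the exception lists of Board and Pitt [1992].

**Theorem 6** *Let $\varepsilon>0$ and $k\ge1$. Unless NP = RP, no polynomial-time learner is $t^{1-\varepsilon}$-compact on all histories, and none is $\mathrm{opt}(h)^k$-compact on all histories.*

**Proof.** We use Theorem 1.1 of Chalermsook *et al.* [2014]. Its input is a sample of labeled binary words of total size $n$, each of length at most $l=O(\log n)$. For every $\eta>0$, it is NP-hard to distinguish samples that have a consistent acyclic DFA with $n^\eta$ states from those for which every consistent DFA has at least $n^{1-\eta}$ states.

Represent a sample word $x_1\cdots x_j$ by the block of moves $c\,x_1\,c\,x_2\cdots c\,x_j\,d\,d$. All replies in the block are $0$, except that the last is the label of the word. Form a history from $n+1$ blocks, drawn independently and uniformly from the sample. Then $t=O(n\log n)$.

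In the first case, a machine can simulate the small DFA, report its answer and restart. So $\mathrm{opt}=O(n^\eta)$.

In the second case, fix a machine with at most $s=n^{1-2\eta}$ states. Each choice of a starting state defines a DFA on the same states: it reads a letter $a$ by the moves $ca$, and it labels a state $q$ by $F(q\cdot d)$. If this DFA errs on $r$ sample words, adding their prefix tree corrects it at a cost of at most $r(l+1)$ states. Therefore
$$r\ge r_0:=\frac{n^{1-\eta}-s}{l+1}.$$
The sample has at most $n+1$ distinct words. Whatever state the machine is in, it fails the next block with probability at least $r_0/(n+1)$. So it is consistent with probability at most $e^{-r_0}$.

There are $e^{O(s\log s)}$ such machines, and $s\log s=o(r_0)$. Hence $\mathrm{opt}>n^{1-2\eta}$ with probability $1-o(1)$. For small $\eta$, either kind of learner would distinguish the two cases. □

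Theorems 5 and 6 answer the question of Dumitru *et al.* [2026]: for constant factors under P $\ne$ NP, and for polynomial factors under NP $\ne$ RP.

### 4.2 Short cycles

The cycle in Theorem 5 has to grow with the history.

**Theorem 7** *Let $0<\varepsilon\le1$. Given a history that follows a cycle of length $p$, one can find a consistent machine with at most*
$$(1+\varepsilon)\,\mathrm{opt}(h)+2^{O(p^3/\varepsilon)}$$
*states, in time $2^{O(p^3/\varepsilon)}\,t^{O(1)}$. For fixed $p$ and $\varepsilon$ there is a polynomial-time $(1+\varepsilon)$-compact learner.*

In particular, for fixed $\varepsilon$ and $p=o((\log t)^{1/3})$, the time is polynomial and the additive term is $t^{o(1)}$.

We may assume that $z$ is not a power of a shorter word. Put $k=\lceil p/\varepsilon\rceil$ and $B=kp$. Cut the first $t_0$ stages into $N=\lfloor (t_0-1)/B\rfloor$ blocks of length $B$ and a nonempty remainder.

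**Definition 5** *A* packing *is a machine together with one run producing each block, such that over all $NB$ stages no state is occupied twice in the same phase.*

By the argument for (3), a smallest consistent machine gives a packing. Our learner first finds a nearly smallest packing and then links its runs. The first step uses a configuration linear program, as in bin packing [Fernandez de la Vega and Lueker, 1981]. The second uses the bookkeeping of Aho and Corasick [1975].

**Lemma 8** *A packing with at most $\mathrm{opt}(h)+2^{O(kp^2)}$ states can be found in time $2^{O(kp^2)}\,t^{O(1)}$.*

**Proof.** Let $N_f$ be the number of blocks with reply word $f\in\{0,1\}^B$. An *item* $(f,j)$, with $0\le j<B$, stands for stage $j$ of such a block. It has a definite phase, move and reply.

A *type* is a nonempty set of items with distinct phases and a common reply, together with a partition of its items with $j>0$ into nonempty sets called *inlets*. For a move $a$, take the items $(f,j)$ of the type that have move $a$ and $j<B-1$. Their successors $(f,j+1)$, if there are any, form an *outlet* of the type. The number of types is at most
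$$\Theta=(k2^B+1)^p\,p^p=2^{O(kp^2)}.$$

We minimize $\sum_\tau x_\tau$ over nonnegative reals indexed by the types, subject to
$$\sum_{\tau\ni(f,0)}x_\tau=N_f\quad\text{for all }f,\qquad
\sum_{\tau\text{ with outlet }S}x_\tau=\sum_{\tau\text{ with inlet }S}x_\tau\quad\text{for all }S.$$
Only the $O(p\Theta)$ sets $S$ that occur as inlets or outlets give constraints.

In a packing, each occupied state has a type, whose inlets group the items by the transition on which they arrive. Counting the states of each type gives a feasible solution. So the minimum is at most $\mathrm{opt}(h)$.

Solve the program and create $\lfloor x_\tau\rfloor$ states of type $\tau$, with its common reply as their output. For each $S$, match as many outlets $S$ to inlets $S$ as possible, and direct the transitions accordingly. The remaining transitions are arbitrary.

Rounding removes less than one state per type, and a type has at most $p$ inlets. So at most $p\Theta$ outlets remain unmatched, and they contain at most $p^2\Theta$ items.

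Start a run at every state containing an item $(f,0)$. This starts at most $N_f$ runs for each $f$, and at least $N-\Theta$ in all. Follow each run through the items $(f,1),(f,2),\dots$ until it is complete or meets an unmatched outlet.

Two runs never reach the same item of the same state, because that item lies in one inlet and the inlet is matched at most once. Hence at most $p^2\Theta$ runs are interrupted. A state has at most one item of each phase, so the complete runs obey the packing condition.

At most $(p^2+1)\Theta$ blocks are left without a run. Give each a private path of $B$ states. □

**Lemma 9** *A packing $P$ can be turned in polynomial time into a consistent machine with at most $|P|+Np+B$ states.*

**Proof.** Let $e_i$ be the state of run $i$ at the last stage of phase $0$ in its block. These states are distinct. The new machine simulates $P$ from the start of run 1 and watches for the patterns "$P$ was in $e_i$, and exactly the word $z$ has been played since".

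When pattern $i$ is completed, the machine discards all pending matches and jumps to the start of run $i+1$. After pattern $N$, or initially if $N=0$, it enters a private path that produces the remainder.

If no match is pending, the machine stores the state of $P$. Otherwise it stores the oldest pending match $(i,r)$, where $0\le r<p$ moves have been read since $e_i$. This pair determines the last $r$ moves and the last $r+1$ states of $P$, and hence all younger matches. So $|P|+Np$ states suffice for the simulation.

Since $z$ is not a proper power, it occurs in $zzz\cdots$ only at phase $0$. In that phase the runs occupy $e_i$ only at the designated stage. The jumps therefore happen exactly at the ends of the blocks, and the first $t_0$ replies are correct.

If $t_0<t$, send the last state of the private path to the state that the new machine occupies at stage $i_0$. The later replies are then correct by the definition of $t_0$. □

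**Proof of Theorem 7.** By (3), $Np\le t_0/k\le\varepsilon\cdot\mathrm{opt}(h)$. The two lemmas give the first claim.

For fixed $p$ and $\varepsilon$, apply that claim with $\varepsilon/2$, and let $E$ be the resulting additive constant. First try all machines with at most $2E/\varepsilon$ states, in order of size. If none is consistent, then $E\le(\varepsilon/2)\,\mathrm{opt}(h)$, and the additive term is absorbed. □

## 5 Learning while exploring

Boltzmann exploration at infinite temperature chooses each move by a fair coin. When the machine can be reset, sufficiently complete samples make minimization easy [Trakhtenbrot and Barzdin, 1973], so one might hope that random play gives easy samples too. We show that it need not.

### 5.1 Almost every sequence of moves

**Theorem 10** *Unless NP = RP, there is no constant $\rho$ and polynomial-time learner with the following property: for every large $t$, and for at least half of the words $w\in\{c,d\}^t$, the learner is $\rho$-compact on $(w,y)$ for all $y$.*

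The proof works with any positive constant in place of one half. A random word of polynomial length contains many copies of $z_n$. The difficulty is that a consistent machine must know *in advance* where the chosen copies begin. We show that the preceding random moves can tell it, at a cost of only $O(n)$ states.

**Proof.** Take $\rho$ to be an integer, and apply Theorem 2 with $2\rho$. Put
$$p=|z_n|\le C\log n,\qquad \kappa=C+2,\qquad \beta=\lceil\log(2(\kappa+1)n)\rceil.$$
Draw a uniformly random word consisting of $T=4n2^p\le4n^{C+1}$ *frames* of the form
$$a_1\,r_1\ \ a_2\,r_2\ \cdots\ a_\kappa\,r_\kappa\ \ a_0\ \ \mathit{body}.$$
Each *address* $a_k$ and each *check* $r_k$ has $\beta$ moves, and the body has $p$ moves.

Scan the frames in order until $n$ have been selected. Select a frame if its body is $z_n$ and, for each $k=0,\dots,\kappa$, its address $a_k$ differs from the $k$-th address of every frame selected earlier. Given the earlier frames, this has probability at least $2^{-p}/2$. By Chernoff's bound, $n$ frames are selected with probability at least $1-e^{-n/4}$. If fewer are selected, we reject the instance.

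Let the replies be $y^i$ in the body of the $i$-th selected frame, and $0$ everywhere else. In the No case, $\mathrm{opt}>2\rho s$.

For the Yes case, say that a frame *passes* if for each $k=1,\dots,\kappa$ its pair $(a_k,r_k)$ is the $k$-th pair of some selected frame. Selection does not look at the checks, and each address admits at most one check. So an unselected frame passes with probability at most $2^{-\kappa\beta}\le n^{-\kappa}$. Except with probability $Tn^{-\kappa}\le 4/n$, only the selected frames pass.

A small machine can apply this test while replying $0$. For each $k$, a binary tree reads $a_k$ and enters a state that stands for the expected check. The machine then compares that check with the moves, one at a time, storing only the part still expected. Each $k$ takes $O(2^\beta)=O(n)$ states.

An unknown address or a mismatch leads to an idle path of $O(\log n)$ states, which counts out the frame. After all the checks, one more tree reads $a_0$, which identifies the selected frame, and enters the corresponding run of the Yes machine. The last transition of each run is redirected to the start of a frame.

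Thus in the Yes case $\mathrm{opt}\le s+O(n)\le2s$ with probability $1-o(1)$. We accept if the learner returns a consistent machine with at most $2\rho s$ states. This never happens in the No case, and it happens with probability at least $1/2-o(1)$ in the Yes case. □

### 5.2 A stationary opponent

The replies in Theorem 10 depend on the whole sequence of moves. We now fix the opponent before any coin is tossed, and we disclose it to the learner. The true automaton need not be a smallest model, because rare situations have been seen only a few times. We show that it is hard to determine how many states this allows a model to save.

**Theorem 11** *There is an $\varepsilon>0$ for which the following holds unless NP = RP. No polynomial-time algorithm, given any machine $A$ and the history $h$ of any specified number of uniformly random moves against $A$, is $(1+\varepsilon)$-compact on $h$ with probability at least $2/3$.*

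We reduce from vertex cover in cubic graphs, which is NP-hard to approximate within some constant factor greater than 1 [Alimonti and Kann, 2000]. Let $G$ be cubic, with $n$ vertices and a minimum cover of size $\tau\ge n/2$.

Call the edges of $G$ *gates*. The *sources* are the vertices of $G$, together with one dummy for each edge. Each gate has three *lanes*, which come from its two endpoints and its dummy. The lanes of a source receive distinct two-move *ports*, and the lanes of a gate receive distinct two-reply *answers*.

The $5n/2$ sources and $3n/2$ gates serve as names. We use signals with $b=\lceil\log4n\rceil$ and $H=\lceil2/\varepsilon\rceil b$, so that $L\le(1+\varepsilon)H$. Let $\mu$ be the largest power of two with $\mu^8\le b$. It tends to infinity with $n$.

The opponent $A$ divides time into frames of the following form.

| Stages | The agent's moves | The replies of $A$ |
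|---|---|---|
| $b$ | The code of a source | Zeros |
| $7\log\mu$ | An arbitrary *tag* | Zeros |
| $L$ | $d^L$ | The signal of the source |
| $2$ | The port of one of its lanes | Zeros |
| $L$ | $d^L$ | The signal of that lane's gate |
| $5\log\mu$ | An arbitrary *key* | Zeros |
| $2$ | Arbitrary | The answer of the lane |

If the agent gives an invalid code or port, or plays $c$ during a signal, then $A$ replies $0$ for the rest of the frame. Otherwise the frame is *complete*. The machine $A$ ignores tags and keys, and it has $O(nL)$ states.

Under random play the frames are independent. Each is a complete frame of a given lane with probability $\varphi=2^{-b-2-2L}$. We play $\mu^3/\varphi$ frames, a number polynomial in $n$.

**Definition 6** *A gate is* clean *if three conditions hold.*

1. *Every two of its lanes have complete frames that agree in the key and in the last two moves.*
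2. *No three complete frames of the gate share a key.*
3. *For each of its sources, no two complete frames of that source share a tag.*

Let $\nu$ be the number of gates that are not clean. The proof of the theorem has three parts.

**Lemma 12** *With probability $1-o(1)$, $\nu=o(n)$.*

**Proof.** A gate or a source has at most $3\mu^3$ complete frames in expectation. By a union bound over triples of frames, condition 2 fails with probability at most $(3\mu^3)^3/\mu^{10}$. By a union bound over pairs, condition 3 fails with probability at most $3(3\mu^3)^2/\mu^7$. Both bounds are $O(1/\mu)$.

For condition 1, fix two lanes. In the first half of the play, the first lane has a binomial number of complete frames, with mean $\mu^3/2$. The expected number of pairs of these frames that share a key is at most $\mu$. By the inequalities of Chebyshev and Markov, they show at least $\mu^3/4$ distinct keys with probability $1-O(1/\mu)$.

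The key and the last two moves can take $4\mu^5$ values. So in the second half of the play, the other lane fails to match any of these frames with probability at most
$$\exp\left(-\frac{\mu^3}{2}\cdot\frac{\mu^3/4}{4\mu^5}\right)=e^{-\mu/32}.$$
Thus $\nu$ has expectation $O(n/\mu)$, and Markov's inequality completes the proof. □

**Lemma 13** $\mathrm{opt}(h)\le(11n/2+\tau+\nu+o(n))\,L$.

**Proof.** Fix a minimum cover. Give each source in the cover two chains, colored $0$ and $1$, and give every other source one chain. Give each clean gate two chains, colored $0$ and $1$, and give every other gate one chain per lane. This makes $11n/2+\tau+\nu$ chains.

At a clean gate, choose one lane whose source is in the cover and call it *flexible*. Give the other two lanes the colors $0$ and $1$, and let their complete frames inherit these colors. Now color each complete frame of the flexible lane differently from any frame of another lane of this gate that has the same key. By condition 2 there is at most one such frame.

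The machine reads the source and the tag with binary trees. A source with a flexible lane satisfies condition 3, so the tag identifies each of its complete frames. The tree can therefore send every complete frame of a flexible lane to the source chain of its color. Other tags lead to any chain of the source.

After a source chain, the machine reads the port. A flexible lane continues to the gate chain of the same color as the source chain. Any other lane continues to its assigned gate chain.

After a gate chain, a tree reads the key. Complete frames with the same gate chain and the same key belong to the same lane, so the machine can give the correct answer and start the next frame.

Invalid moves lead to the appropriate place on one idle path, which counts out the frame. The replies in an incomplete frame do not depend on which chains were chosen, so they are correct too. The states outside the chains number $O(n\mu^7+L)=o(nL)$. □

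**Lemma 14** *From a consistent machine $M$ one can compute in polynomial time a vertex cover of size at most $|M|/H-11n/2+6\nu$.*

**Proof.** Apply Lemma 1 to the signals in the complete frames, and fix the resulting $j$. Let $Y$ consist of the sources $\ell$ with $|Q_j(\ell)|\ge2$ and the gates $e$ with $|Q_j(e)|\ge3$.

Let $e$ be clean. Two frames as in condition 1 occupy different states of $Q_j(e)$, since the same moves follow and the answers differ. So $e$ has at least two states, and each of its sources has at least one.

Suppose that each of its three sources has exactly one state. Within a lane, the moves from stage $j$ of the first signal to stage $j$ of the second are always the same. So each lane uses a single state of $Q_j(e)$. By condition 1 these three states are distinct, and $e\in Y$. Thus every clean gate is in $Y$ or has a source in $Y$.

Counting the states of the sources and gates gives
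$$\frac{|M|}{H}\ \ge\ \Big(\frac{5n}{2}-3\nu\Big)+2\Big(\frac{3n}{2}-\nu\Big)+|Y|.$$
Replace every gate or dummy in $Y$ by an endpoint of its edge, and add an endpoint of every edge that is not clean. The result is a cover of size at most $|Y|+\nu$. □

**Proof of Theorem 11.** Construct $A$, simulate the random play and run the algorithm. With probability at least $2/3-o(1)$, it is $(1+\varepsilon)$-compact and $\nu=o(n)$. Lemmas 13 and 14 then give a cover of size at most
$$(1+\varepsilon)^2\Big(\frac{11n}{2}+\tau\Big)-\frac{11n}{2}+o(n)\ \le\ (1+36\varepsilon+o(1))\,\tau,$$
where we used $\varepsilon\le1$ and $n\le2\tau$. For small enough $\varepsilon$ this solves an NP-hard approximation problem, and so NP = RP. □

## 6 Conclusions

A model-based agent controls half of its sample, but neither of its usual ways of playing makes Occam's razor easy. Cycles of bounded length allow nearly minimal models to be found efficiently. Cycles of logarithmic length already rule out every constant factor, and so does almost every sequence of moves. These results support the use of a heuristic by Carmel and Markovitch [1998] on grounds that are specific to a game.

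The closest earlier work is that of Dumitru *et al.* [2026], who prove exact hardness for one designed input word. The inapproximability theorems of Pitt and Warmuth [1993] and Chalermsook *et al.* [2014] use many designed words. That of Ueno *et al.* [2013] uses one word but may leave prefixes unlabeled, which a history cannot do. For uniformly random words, Daniely and Vardi [2021] rule out even weak prediction of automata, assuming local pseudorandom generators. Their conclusion is stronger in kind, whereas Section 5 needs only a worst-case assumption.

Several limits remain. We do not know the complexity of approximation for cycle lengths between $(\log t)^{1/3}$ and $\log t$, or that of exact minimization for a general fixed cycle. Against a stationary opponent we obtain hardness for some constant factor, and not for all. We have also treated exploitation and exploration separately. An agent that revises its cycle after every surprise, or explores at a finite temperature, makes moves that depend on the replies, and our theorems do not cover it. Whether such feedback can keep the learning problem easy while the agent still explores is a natural next question.

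## References

[Aho and Corasick, 1975] A. V. Aho and M. J. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18:333–340, 1975.

[Alimonti and Kann, 2000] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[Angluin, 1978] D. Angluin. On the complexity of minimum inference of regular sets. *Information and Control*, 39:337–350, 1978.

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[Bellare *et al.*, 1998] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM Journal on Computing*, 27:804–915, 1998.

[Blumer *et al.*, 1987] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

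[Board and Pitt, 1992] R. Board and L. Pitt. On the necessity of Occam algorithms. *Theoretical Computer Science*, 100:157–184, 1992.

[Carmel and Markovitch, 1998] D. Carmel and S. Markovitch. Model-based learning of interaction strategies in multi-agent systems. *Journal of Experimental and Theoretical Artificial Intelligence*, 10:309–332, 1998.

[Chalermsook *et al.*, 2014] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proceedings of FOCS*, pages 444–453, 2014. arXiv:1408.0828.

[Daniely and Vardi, 2021] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021. arXiv:2101.08303.

[Dumitru *et al.*, 2026] R. C. Dumitru, R. Yoshinaka, and A. Shinohara. Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621, 2026.

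[Erdős *et al.*, 1961] P. Erdős, C. Ko, and R. Rado. Intersection theorems for systems of finite sets. *Quarterly Journal of Mathematics*, 12:313–320, 1961.

[Feige, 1998] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[Fernandez de la Vega and Lueker, 1981] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

[Gold, 1978] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[Ko, 1982] K.-I. Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 14:39–43, 1982.

[Pitt and Warmuth, 1993] L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40:95–142, 1993.

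[Raz, 1998] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[Trakhtenbrot and Barzdin, 1973] B. A. Trakhtenbrot and Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

[Ueno *et al.*, 2013] K. Ueno, S. Shimozono, K. Narisawa, and A. Shinohara. On the hardness of approximating the minimum consistent DFA from prefix samples. In *ICALP Satellite Workshop on Learning Theory and Complexity*, 2013.

[Zhang, 2020] C. Zhang. Minimal consistent DFA from sample strings. *Acta Informatica*, 57:657–670, 2020.
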